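\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{thrm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\rd}{\mathrm d}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\TS}{\mathrm{TS}}

\title{Exact Simulation from Tempered Stable Distributions\\ in Uniformly Bounded Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a rejection sampler for tempered stable distributions with $\alpha\in[1,2)$ that needs no tuning and accepts more than half of its proposals, whatever the parameters. A variant stops after at most four proposals and is still exact. Similar results hold for $\alpha\in(0,1)$.
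\end{abstract}

\section{Introduction}

Exponentially tilting a fully skewed $\alpha$-stable density produces a tempered stable (TS) distribution. These laws go back to \cite{Tweedie} and \cite{Koponen}, and their theory is developed in \cite{Rosinski} and \cite{G16}. For $\alpha<1$, exact samplers were given by \cite{Brix} and \cite{Hofert}, at a cost that grows with the strength of the tempering. \cite{D09} found the first method whose expected number of iterations is bounded over all parameters. His bound is about $8.1$, and \cite{QDZ} lowered it to about $4.2$. For $\alpha\ge1$, the practical methods were long only approximate, see \cite{BM} and \cite{KM}. Recently, \cite{G26} obtained an exact sampler in this range by bounding an explicit bivariate density, one of whose marginals is the TS density. Its expected number of iterations is between $2.33$ and $8.66$ in the main simulation study of that paper. However, for every choice of its tuning parameters, this number tends to infinity under strong tempering, under weak tempering, and as $\alpha\downarrow1$.

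Here we bound the same bivariate density by an envelope whose mass, which is the expected number of iterations, is at most
$$
1+\frac{5\pi}{16}<1.982
$$
for every $\alpha\in[1,2)$ and all scale and tempering parameters. The envelope has no tuning parameters and treats $\alpha=1$ and $\alpha>1$ together. Its mass tends to $1$ under weak tempering and, after a modification, under strong tempering as well. A companion envelope for $\alpha\in(0,1)$ has mass less than $2.337$, which improves on \cite{QDZ}.

We also bound the cost in the worst case. Every TS random variable turns out to be an explicit function of a fixed number of uniform random variables, computed by a fixed number of elementary operations. In the language of \cite{D96}, the TS family has an extended one-liner. For stable laws this is the classical formula of \cite{CMS}. For gamma and beta laws it was shown only recently by \cite{Gr26a,Gr26b}. \cite{D26} gave a simpler approach, based on the acceptance-complement method of \cite{KP}, and extended it to log-concave and many unimodal densities. That extension needs the mode and the values of the density, and for general TS laws neither has a closed form.

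Section \ref{sec: main} contains the envelopes, and Section \ref{sec: alg} turns them into algorithms. Section \ref{sec: comp} compares our constant with that of \cite{G26}. The worst-case bound and the modification for strong tempering are in Section \ref{sec: ref}, and Section \ref{sec: ext} treats some related distributions.

Throughout, $U(a,b)$, $\Exp(1)$, and $N(0,1)$ stand for the uniform, standard exponential, and standard normal distributions. For $a>0$ and $N\sim N(0,1)$, the density of $|N|/\sqrt{2a}$ is denoted by
$$
\varphi_a(x)=2\sqrt{a/\pi}\,e^{-ax^2},\qquad x>0.
$$
Arithmetic on real numbers is assumed to be exact. An elementary operation is an arithmetic operation, a comparison, or an evaluation of $\exp$, $\log$, $\sin$, $\cos$, or $\arctan$.

\section{Main Results}\label{sec: main}

For $\alpha\in(0,2)$ and $\sigma>0$, let $f$ be the fully left-skewed stable density that satisfies, for $z>0$,
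$$
\int_{-\infty}^\infty e^{zx}f(x)\,\rd x=
\begin{cases}
\exp\{-\sigma^\alpha z^\alpha/\cos(\pi\alpha/2)\}&\mbox{if }\alpha\ne1\\
\exp\{(2/\pi)\sigma z\log z\}&\mbox{if }\alpha=1,
\end{cases}
$$
see Proposition 1.2.12 in \cite{ST}. For $\ell>0$, the distribution $\TS_-(\alpha,\ell,\sigma)$ has density $g(x)=Ce^{x/\ell}f(x)$, where $C$ is a normalizing constant. Set
$$
\beta=\alpha-1,\qquad \gamma=\frac\beta\alpha,\qquad
\kappa=\begin{cases}
\dfrac{|\beta|\,(\sigma/\ell)^\alpha}{|\cos(\pi\alpha/2)|}&\mbox{if }\alpha\ne1\\[2ex]
\dfrac{2\sigma}{\pi\ell}&\mbox{if }\alpha=1.
\end{cases}
$$
Large values of $\kappa$ correspond to strong tempering. We have $C=e^{-\kappa/\beta}$ if $\alpha\neq1$ and $C=\ell^\kappa$ if $\alpha=1$.

We work on the strip $\mathcal S=(0,\infty)\times(0,\pi)$, whose points are written $(y,\theta)$. For $\alpha\ne1$, let
$$
B(\theta)=\frac{\sin(\alpha\theta)}{\alpha\sin\theta}\left(\frac{\sin(\beta\theta)}{\beta\sin\theta}\right)^{-\gamma},\qquad
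A(\theta)=\frac{1-B(\theta)}{\gamma},\qquad
D(y)=y-1-\frac{y^\gamma-1}{\gamma},
$$
and $\mu=\ell\kappa/\gamma$. For $\alpha=1$, let
$$
A(\theta)=1-\theta\cot\theta+\log\frac{\theta}{\sin\theta},\qquad D(y)=y-1-\log y,
$$
and $\mu=\ell\kappa(1-\log\ell)$. In both cases define
$$
\Phi(y,\theta)=D(y)+y^\gamma A(\theta),\qquad \chi(y,\theta)=\mu+\ell\kappa\left(y-1-\Phi(y,\theta)\right),
$$
and
$$
p(y,\theta)=\frac\kappa\pi e^{-\kappa\Phi(y,\theta)},\qquad (y,\theta)\in\mathcal S,
$$
with $p=0$ off $\mathcal S$. For $\alpha\ne1$, the identity $1/\gamma-1=1/\beta$ gives
\begin{equation}\label{eq: Phi}
\Phi(y,\theta)=y-1-\frac{y^\gamma B(\theta)-1}{\gamma}=y-\frac{y^\gamma B(\theta)}{\gamma}+\frac1\beta.
\end{equation}

\begin{prop}\label{prop: rep}
The function $p$ is a probability density. If $(Y,\Theta)\sim p$, then $\chi(Y,\Theta)\sim\TS_-(\alpha,\ell,\sigma)$.
\end{prop}

\begin{proof}
Let $\Theta_0\sim U(0,\pi)$ and $W\sim\Exp(1)$ be independent. We apply the formula of \cite{CMS}, see Theorem 1.3 in \cite{Nolan}, with skewness $-1$ and angle $\pi/2-\Theta_0$. It says that $f$ is the density of
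$$
S=\begin{cases}
\dfrac{\beta}{|\beta|}\,\dfrac{\sigma\sin(\alpha\Theta_0)}{\left(|\cos(\pi\alpha/2)|\sin\Theta_0\right)^{1/\alpha}}\left(\dfrac{W}{\sin(|\beta|\Theta_0)}\right)^{\gamma}&\mbox{if }\alpha\ne1\\[2.5ex]
\dfrac{2\sigma}{\pi}\left(\Theta_0\cot\Theta_0+\log\dfrac{\pi W\sin\Theta_0}{2\sigma\Theta_0}\right)&\mbox{if }\alpha=1.
\end{cases}
$$
Put $Y_0=W/\kappa$. Then $S=\ell\kappa Y_0^\gamma B(\Theta_0)/\gamma$ if $\alpha\ne1$, and $S=\mu+\ell\kappa(\log Y_0-A(\Theta_0))$ if $\alpha=1$. In either case, $S=\chi(Y_0,\Theta_0)$. Multiplying the density $(\kappa/\pi)e^{-\kappa y}$ of $(Y_0,\Theta_0)$ by $Ce^{\chi(y,\theta)/\ell}$ gives $p(y,\theta)$. Hence, for every bounded Borel function $F$,
$$
\iint_{\mathcal S}F(\chi)\,p\,\rd y\,\rd\theta=\mathrm E\left[F(S)Ce^{S/\ell}\right]=\int_{-\infty}^\infty F(x)g(x)\,\rd x,
$$
which proves both claims.
\end{proof}

\begin{remark}
For $\alpha\ge1$, the pair $(\chi(Y,\Theta),\pi/2-\Theta)$ has the density $g^*$ that is bounded in Theorems 1 and 2 of \cite{G26}. Thus $p$ is $g^*$ in different coordinates. These coordinates are convenient because $\Phi$ does not involve $\ell$ or $\sigma$, and we will bound it by functions that do not involve $\alpha$ either.
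\end{remark}

\subsection{Results for $\alpha\in[1,2)$}

Our proposal distribution is a mixture of two densities on $\mathbb R^2$. Let $N_1,N_2\sim N(0,1)$, $W\sim\Exp(1)$, and $U\sim U(0,1)$ be independent. The first density, $h_1$, is that of $(T^2,\Theta)$, where
\begin{equation}\label{eq: h1}
T=\begin{cases}1+\sqrt{W/\kappa}&\mbox{with probability }\frac{1}{1+\sqrt{\pi\kappa}}\\ 1+|N_1|/\sqrt{2\kappa}&\mbox{otherwise,}\end{cases}
\qquad
\Theta=\begin{cases}\pi U&\mbox{if }\kappa\le\pi/16\\ \pi|N_2|/\sqrt{8\kappa}&\mbox{if }\kappa>\pi/16,\end{cases}
\end{equation}
and the random choice in $T$ is made independently of everything else. The second density, $h_2$, is uniform on $(0,1)\times(0,\pi)$ when $\kappa\le1/2$. When $\kappa>1/2$, it is the density of $(T|T|,\Theta)$, where
\begin{equation}\label{eq: h2}
T=1-\frac{|N_1|}{\sqrt{2\kappa+2}},\qquad \Theta=\frac{\pi|N_2|}{\sqrt{8\kappa|T|}}.
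\end{equation}

\begin{thrm}\label{thrm: main}
Let $\alpha\in[1,2)$ and $\ell,\sigma>0$.\\
1. For $(y,\theta)\in\mathcal S$ with $y\ge1$, we have $p(y,\theta)\le C_1h_1(y,\theta)$, where
$$
C_1=\left(1+\sqrt{\pi\kappa}\right)\min\left\{1,\sqrt{\frac{\pi}{16\kappa}}\right\}.
$$
2. For $(y,\theta)\in\mathcal S$ with $y<1$, we have $p(y,\theta)\le C_2h_2(y,\theta)$, where
$$
C_2=\kappa\ \mbox{ if }\kappa\le\frac12,\qquad C_2=\frac\pi4\sqrt{\frac{\kappa}{\kappa+1}}\ \mbox{ if }\kappa>\frac12.
$$
3. The constant $K=C_1+C_2$ satisfies $K\le1+5\pi/16$, and $K\to1$ as $\kappa\to0$.
\end{thrm}

The proof rests on two lemmas. The first one also serves in later sections. Its second part is due to \cite{D09}, and the lower bound in its fourth part appears in \cite{Gr26b}.

\begin{lemma}\label{lemma: B}
1. If $\alpha\in(1,2)$ and $0<\theta<\pi$, then $B(\theta)\le\cos(\sqrt\beta\,\theta)$.\\
2. If $\alpha\in(0,1)$ and $0<\theta<\pi$, then $\log B(\theta)\ge(1-\alpha)\theta^2/2$.\\
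3. If $\alpha\ne1$ and $0<\theta<\pi/2$, then $\beta^{-1}\log B(\theta)\ge\log\cos\theta$.\\
4. If $\alpha=1$, then $A(\theta)\ge\theta^2/2$ on $(0,\pi)$ and $A(\theta)\le-\log\cos\theta$ on $(0,\pi/2)$.
\end{lemma}

\begin{proof}
Euler's product for the sine and the identity $\cos x=\sin(2x)/(2\sin x)$ give
\begin{equation}\label{eq: series}
\log\frac{x}{\sin x}=\sum_{j\ge1}c_jx^{2j}\quad(|x|<\pi),\qquad
-\log\cos x=\sum_{j\ge1}(4^j-1)c_jx^{2j}\quad(|x|<\pi/2),
\end{equation}
where every $c_j$ is positive and $c_1=1/6$. Therefore, for $0<\theta<\min\{\pi,\pi/\alpha\}$,
\begin{equation}\label{eq: log B}
\log B(\theta)=-\frac1\alpha\sum_{j\ge1}d_jc_j\theta^{2j},\qquad d_j=\alpha^{2j+1}-1-\beta^{2j+1}.
\end{equation}
We estimate $d_j$ with the help of $\sum_{i=1}^j\binom{2j+1}{i}=4^j-1$.

Suppose that $\alpha\in(1,2)$. Expanding $(1+\beta)^{2j+1}$ shows that
$$
d_j=\sum_{i=1}^j\binom{2j+1}{i}\left(\beta^i+\beta^{2j+1-i}\right).
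$$
Each bracket is at most $\beta+\beta^2=\alpha\beta$. It is also at least $\beta^j+\beta^{j+1}=\alpha\beta^j$, since the difference equals $\beta^i(1-\beta^{j-i})(1-\beta^{j+1-i})$. Thus
$$
(4^j-1)\alpha\beta^j\le d_j\le(4^j-1)\alpha\beta.
$$
Now compare \eqref{eq: log B} with the second series in \eqref{eq: series}. The upper bound gives Part 3 for $\alpha>1$. The lower bound gives Part 1 for $\theta<\pi/\alpha$, where $\sqrt\beta\,\theta<\pi/2$ because $\sqrt\beta\le\alpha/2$.

For $\pi/\alpha\le\theta<\pi$, we write $B(\theta)=\sin(\alpha\theta)/M$. The weighted arithmetic-geometric mean inequality gives
$$
0<M=\alpha(\sin\theta)^{1-\gamma}\left(\frac{\sin(\beta\theta)}{\beta}\right)^\gamma\le\sin\theta+\sin(\beta\theta)\le2\sin\frac{\alpha\theta}{2}.
$$
Since $\sin(\alpha\theta)\le0$, it follows that $B(\theta)\le\cos(\alpha\theta/2)$. This is at most $\cos(\sqrt\beta\,\theta)$, as $\sqrt\beta\,\theta\le\alpha\theta/2<\pi$. Part 1 is proved.

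Suppose next that $\alpha\in(0,1)$, and put $q=\alpha(1-\alpha)$. Expanding $(\alpha+(1-\alpha))^{2j+1}$ gives
$$
0\le-d_j=\sum_{i=1}^j\binom{2j+1}{i}q^i\left(\alpha^{2j+1-2i}+(1-\alpha)^{2j+1-2i}\right)\le(4^j-1)q,
$$
and $-d_1=3q$. Keeping only the first term of \eqref{eq: log B} gives Part 2. The upper bound gives $\log B(\theta)\le\beta\log\cos\theta$, which is Part 3 because $\beta<0$.

Finally, if $\alpha=1$, then differentiating the first series in \eqref{eq: series} shows that $A(\theta)=\sum_{j\ge1}(2j+1)c_j\theta^{2j}$. Part 4 follows from $3c_1=1/2$ and $2j+1\le4^j-1$.
\end{proof}

\begin{lemma}\label{lemma: lower}
If $\alpha\in[1,2)$ and $(y,\theta)\in\mathcal S$, then $A(\theta)\ge\alpha(1-\cos\theta)$ and
\begin{equation}\label{eq: lower}
\Phi(y,\theta)\ge(\sqrt y-1)^2+\frac{4}{\pi^2}\min\{1,\sqrt y\}\,\theta^2.
\end{equation}
\end{lemma}

\begin{proof}
We have $0\le\gamma\le1/2$, so $y^\gamma\ge\min\{1,\sqrt y\}$. Moreover, $\int_1^ys^{\gamma-1}\rd s$ is nondecreasing in $\gamma$ for each $y>0$, so
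$$
D(y)\ge y-1-2(\sqrt y-1)=(\sqrt y-1)^2.
$$
It remains to bound $A(\theta)$ from below by $\alpha(1-\cos\theta)$ and by $4\theta^2/\pi^2$. For $\alpha=1$, both bounds follow from $A(\theta)\ge\theta^2/2$. For $\alpha>1$, Lemma \ref{lemma: B} gives
$$
A(\theta)\ge\frac{2\alpha}{\beta}\sin^2\frac{\sqrt\beta\,\theta}{2}.
$$
By concavity, $\sin(sx)\ge s\sin x$ for $s\in[0,1]$ and $x\in[0,\pi/2]$. Taking $s=\sqrt\beta$ gives the first bound. Taking $s=\theta/\pi$ gives
$$
A(\theta)\ge\frac{2\alpha}{\beta}\,\frac{\theta^2}{\pi^2}\sin^2\frac{\pi\sqrt\beta}{2}.
$$
Euler's product for the cosine shows that $0\le\cos(\pi\sqrt\beta/2)\le1-\beta$, so the squared sine is at least $\beta(2-\beta)$. The second bound follows, since $\alpha(2-\beta)=2+\beta(1-\beta)\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm: main}]
For $(y,\theta)\in\mathcal S$, write $t=\sqrt y$ and set
\begin{equation}\label{eq: Psi}
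\Psi(y,\theta)=\begin{cases}
\kappa(t-1)^2&\mbox{if }y\ge1,\ \kappa\le\pi/16\\
\kappa(t-1)^2+4\kappa\theta^2/\pi^2&\mbox{if }y\ge1,\ \kappa>\pi/16\\
0&\mbox{if }y<1,\ \kappa\le1/2\\
(\kappa+1)(1-t)^2+4\kappa t\theta^2/\pi^2+\frac12\log t&\mbox{if }y<1,\ \kappa>1/2.
\end{cases}
\end{equation}
The function $(1-t)^2+\frac12\log t$ vanishes at $t=1$ and has derivative $(1-2t)^2/(2t)\ge0$, so it is nonpositive on $(0,1)$. Together with \eqref{eq: lower}, this shows that $\Psi\le\kappa\Phi$ in all four cases. Parts 1 and 2 will follow once we check that $(\kappa/\pi)e^{-\Psi}$ equals $C_1h_1$ for $y\ge1$ and $C_2h_2$ for $y<1$.

The random variable $T$ in \eqref{eq: h1} has density
$$
\frac{2\kappa(t-1)e^{-\kappa(t-1)^2}+\sqrt{\pi\kappa}\,\varphi_\kappa(t-1)}{1+\sqrt{\pi\kappa}}=\frac{2\kappa t\,e^{-\kappa(t-1)^2}}{1+\sqrt{\pi\kappa}},\qquad t\ge1.
$$
Dividing by $2t$ gives the density of $T^2$ at $y$. The density of $\Theta$ is $1/\pi$ if $\kappa\le\pi/16$, and otherwise it is
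$$
\varphi_{4\kappa/\pi^2}(\theta)=\frac1\pi\sqrt{\frac{16\kappa}{\pi}}\,e^{-4\kappa\theta^2/\pi^2}.
$$
This proves the claim for $h_1$. The claim for $h_2$ is clear if $\kappa\le1/2$, while for $\kappa>1/2$
$$
h_2(y,\theta)=\frac{\varphi_{\kappa+1}(1-t)\,\varphi_{4\kappa t/\pi^2}(\theta)}{2t}=\frac{4\sqrt{\kappa(\kappa+1)}}{\pi^2}\,e^{-\Psi(y,\theta)}=\frac{\kappa}{\pi C_2}e^{-\Psi(y,\theta)}.
$$

For Part 3 there are three ranges. On $(0,\pi/16]$, the constant $K=1+\sqrt{\pi\kappa}+\kappa$ increases from $1$ to $1+5\pi/16$. On $[\pi/16,1/2]$, we have
$$
K=\frac\pi4+\frac14\sqrt{\frac\pi\kappa}+\kappa.
$$
This is convex in $\kappa$, equals $1+5\pi/16$ at the left endpoint, and is below $1.92$ at the right endpoint. For $\kappa>1/2$, put $s=\kappa^{-1/2}<\sqrt2$, so that
$$
K=\frac\pi4+\frac{\sqrt\pi}{4}s+\frac{\pi}{4\sqrt{1+s^2}}.
$$
Since $s/(1+s^2)\le1/2$, the derivative in $s$ is at least $\sqrt\pi/4-\pi/8>0$. Hence $K$ is below its value at $s=\sqrt2$, which is less than $1.87$.
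\end{proof}

\subsection{Results for $\alpha\in(0,1)$}

Now $\gamma<0$, and the factor $y^\gamma$ in $\Phi$ is no longer bounded away from zero for $y\ge1$. We deal with this by rescaling $y$ for each $\theta$. As in \cite{D09} and \cite{QDZ}, the proposal for the angle is uniform under weak tempering and of normal type under strong tempering. Let
$$
J_*(\xi)=\begin{cases}\xi^2/2&\mbox{if }\xi<0\\ 1+\xi-\sqrt{1+2\xi}&\mbox{if }\xi\ge0,\end{cases}
\qquad\quad
\omega_a(\xi)=\frac{a\,e^{-aJ_*(\xi)}}{1+\sqrt{2\pi a}},\quad a>0.
$$
Write $v_+=\max\{v,0\}$. The substitution $\xi=v+v_+^2/2$ gives $J_*(\xi)=v^2/2$ and $\rd\xi=(1+v_+)\rd v$. It follows that $\omega_a$ is the density of
\begin{equation}\label{eq: omega}
V+\frac{V_+^2}{2},\qquad\mbox{where}\quad V=\begin{cases}\sqrt{2W/a}&\mbox{with probability }\frac1{1+\sqrt{2\pi a}}\\ N_1/\sqrt a&\mbox{otherwise.}\end{cases}
\end{equation}

\begin{thrm}\label{thrm: fv}
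Let $\alpha\in(0,1)$ and $\ell,\sigma>0$. Set $k=\alpha\kappa$ and $k_0=\frac18+\frac1{2\pi}$. Let $Z(\theta)=B(\theta)^\alpha$ for $0<\theta<\pi$, and let $Z(\theta)=1$ for $\theta\ge\pi$.\\
1. If $k\le k_0$, then $p\le Kh$, where
$$
K=1+\sqrt{2\pi k},\qquad h(y,\theta)=\frac1{\pi\alpha}\,\omega_k\!\left(\frac{y-1}{\alpha}\right),\quad y\in\mathbb R,\ 0<\theta<\pi.
$$
2. If $k>k_0$, then $p\le Kh$, where
$$
K=\frac{1+\sqrt{2\pi k}}{\sqrt{2\pi(k-1/8)}},\qquad
h(y,\theta)=\frac{\varphi_{(k-1/8)/2}(\theta)}{\alpha Z(\theta)}\,\omega_{kZ(\theta)}\!\left(\frac{y-Z(\theta)}{\alpha Z(\theta)}\right),\quad y\in\mathbb R,\ \theta>0.
$$
3. In both cases $K\le1+\sqrt{1+\pi/4}$, and $K\to1$ as $k\to0$ or $k\to\infty$.
\end{thrm}

We need one more lemma, which holds for every $\alpha\in(0,2)$.

\begin{lemma}\label{lemma: J}
Let $J(\xi)=D(1+\alpha\xi)/\alpha$ for $\xi>-1/\alpha$. Then $J(\xi)\ge J_*(\xi)$. If $\xi\ge0$, then also $J(\xi)\le\sqrt{1+\xi^2}-1$.
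\end{lemma}

\begin{proof}
We have $J(0)=0$ and $J'(\xi)=1-(1+\alpha\xi)^{-1/\alpha}\le1-e^{-\xi}\le\xi$. For $\xi<0$ this gives $J(\xi)\ge\xi^2/2$. For $\xi\ge0$ it gives $J(\xi)\le\xi+e^{-\xi}-1$, and the upper bound follows from $e^{-\xi}\le e^{-\operatorname{arsinh}\xi}=\sqrt{1+\xi^2}-\xi$. Lastly, for $\xi\ge0$, Bernoulli's inequality $(1+2\xi)^{\alpha/2}\le1+\alpha\xi$ shows that $J'(\xi)\ge J_*'(\xi)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm: fv}]
By Lemma \ref{lemma: B}, $B\ge1$, and so $A\ge0$. Thus $\kappa\Phi(y,\theta)\ge\kappa D(y)\ge kJ_*((y-1)/\alpha)$, which is Part 1.

For Part 2, write $Z=Z(\theta)\ge1$, $\xi=(y-Z)/(\alpha Z)$, and $q=\alpha(1-\alpha)\le1/4$. Since $Z^{1-\gamma}=B(\theta)$, equation \eqref{eq: Phi} gives $\Phi(y,\theta)=ZD(y/Z)+(Z-1)/(1-\alpha)$. By Lemma \ref{lemma: J},
$$
p(y,\theta)\le\frac\kappa\pi e^{-kZJ_*(\xi)}e^{-k(Z-1)/q}=\frac{1+\sqrt{2\pi kZ}}{\pi}\,e^{-k(Z-1)/q}\,\frac{\omega_{kZ}(\xi)}{\alpha Z}.
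$$
Next,
$$
\frac{1+\sqrt{2\pi kZ}}{1+\sqrt{2\pi k}}\le\sqrt Z\le e^{(Z-1)/2}\le e^{(Z-1)/(8q)},
$$
and Lemma \ref{lemma: B} gives $(Z-1)/q\ge(\log Z)/q\ge\theta^2/2$. Since $k>1/8$, we conclude that
$$
p(y,\theta)\le\frac{1+\sqrt{2\pi k}}{\pi}\,e^{-(k-1/8)\theta^2/2}\,\frac{\omega_{kZ}(\xi)}{\alpha Z}=Kh(y,\theta).
$$

The constant in Part 1 increases with $k$. The one in Part 2 decreases, as we see by dividing its numerator and denominator by $\sqrt k$. Both equal $1+\sqrt{1+\pi/4}$ at $k_0$, and the limits are clear.
\end{proof}

\section{Simulation Algorithms}\label{sec: alg}

For $\alpha\in[1,2)$, let $K=C_1+C_2$ and $h=(C_1h_1+C_2h_2)/K$. For $\alpha\in(0,1)$, let $K$ and $h$ be as in Theorem \ref{thrm: fv}. In all cases $h$ is a probability density and $p\le Kh$. By \eqref{eq: h1}, \eqref{eq: h2}, and \eqref{eq: omega}, Algorithms \ref{alg: h} and \ref{alg: h fv} simulate from $h$. Algorithm \ref{alg: TS} is the corresponding rejection sampler. All draws within the algorithms are independent. With Proposition \ref{prop: rep}, we obtain the following.

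\begin{cor}\label{cor: main}
The output of Algorithm \ref{alg: TS} has the $\TS_-(\alpha,\ell,\sigma)$ distribution. The number of proposals is geometric with mean $K$. For all $\ell,\sigma>0$, we have $K<1.982$ if $\alpha\in[1,2)$ and $K<2.337$ if $\alpha\in(0,1)$.
\end{cor}

For $\alpha\ge1$, the test in Algorithm \ref{alg: TS} is particularly simple. A proposal is accepted if it lies in $\mathcal S$ and $\log U<\Psi(Y,\Theta)-\kappa\Phi(Y,\Theta)$, with $\Psi$ given by \eqref{eq: Psi}. The same value of $\Phi$ then gives the output.

\begin{algorithm}[htbp]
\caption{Simulation from $h$ when $\alpha\in[1,2)$}\label{alg: h}
\begin{algorithmic}[1]
\State \textbf{simulate} $U'\sim U(0,K)$
\If{$U'\le C_1$}
\State \textbf{simulate} $(T,\Theta)$ by \eqref{eq: h1}, using the first form of $T$ if and only if $U'\le C_1/(1+\sqrt{\pi\kappa})$
\State \textbf{return} $(T^2,\Theta)$
\ElsIf{$\kappa\le1/2$}
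\State \textbf{return} a uniform point of $(0,1)\times(0,\pi)$
\Else
\State \textbf{simulate} $(T,\Theta)$ by \eqref{eq: h2} and \textbf{return} $(T|T|,\Theta)$
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htbp]
\caption{Simulation from $h$ when $\alpha\in(0,1)$}\label{alg: h fv}
\begin{algorithmic}[1]
\If{$k\le k_0$}
\State \textbf{simulate} $\Theta\sim U(0,\pi)$ and \textbf{set} $z=1$
\Else
\State \textbf{simulate} $N_2\sim N(0,1)$ and \textbf{set} $\Theta=|N_2|/\sqrt{k-1/8}$, $z=Z(\Theta)$
\EndIf
\State \textbf{simulate} $\xi\sim\omega_{kz}$ by \eqref{eq: omega}
\State \textbf{return} $(z(1+\alpha\xi),\Theta)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htbp]
\caption{Simulation from $\TS_-(\alpha,\ell,\sigma)$ by rejection}\label{alg: TS}
\begin{algorithmic}[1]
\Repeat
\State \textbf{simulate} $(Y,\Theta)\sim h$ and $U\sim U(0,1)$
\Until{$UKh(Y,\Theta)<p(Y,\Theta)$}
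\State \textbf{return} $\chi(Y,\Theta)$
\end{algorithmic}
\end{algorithm}

\section{Comparisons}\label{sec: comp}

Take $\alpha\in[1,2)$ and $\sigma=1$, and let $K_G$ be the expected number of iterations of the sampler in \cite{G26}. By Corollary 1 of that paper, $K_G$ exceeds both of the constants in its Theorem 1 (for $\alpha>1$) or Theorem 2 (for $\alpha=1$). These depend on a tuning parameter $\epsilon\in(0,1)$. In our notation, the first constant is at least $\exp\{\kappa(\alpha\epsilon^{-\beta}-1)/\beta\}$ if $\alpha>1$, and it equals $\exp\{\kappa(1-\log\epsilon)\}$ if $\alpha=1$. Thus, however the sampler is tuned,
$$
K_G\ge e^\kappa.
$$
Section 5 of that paper reduces the cost by summing $m$ independent terms, each with $\kappa$ replaced by $\kappa/m$. The expected number of proposals is then at least $me^{\kappa/m}\ge e\kappa$, which is still unbounded. For example, if $\alpha=1.5$ and $\ell=0.1$, then $K_G>5\times10^9$ and $e\kappa>60$, whereas $K\approx1.65$.

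For $\alpha>1$, the second constant is
$$
C^{1-\epsilon^{-\beta}}\sqrt\pi\,(\epsilon\alpha)^{-\beta/2}\left(\frac{3-\alpha}{e(1-\epsilon)}\right)^{\frac{3-\alpha}{2}}2^{\frac\alpha2-2}\left(\frac\ell\beta\right)^{1-\frac\alpha2}\ge\frac{\sqrt\pi}{4e}\left(\frac{\ell}{\alpha-1}\right)^{1-\frac\alpha2},
$$
and for $\alpha=1$ it is at least $\pi\sqrt\ell/(2e)$. Hence $K_G$ also tends to infinity as $\ell\to\infty$ with $\alpha$ fixed, and as $\alpha\downarrow1$ with $\ell$ fixed.

Table \ref{tab: K} compares the two constants at the parameter values used in \cite{G26}. The values of $K$ are evaluations of the formula in Theorem \ref{thrm: main}. We have not carried out timing experiments.

\begin{table}[htbp]
\centering
\begin{tabular}{ccccc}
\hline
$\alpha$&$\ell$&$\kappa$&$K_G$&$K$\\
\hline
1&1&0.637&5.23&1.83\\
1&2&0.318&4.08&1.89\\
1&5&0.127&3.85&1.76\\
1.1&1&0.639&8.13&1.83\\
1.1&2&0.298&8.01&1.90\\
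1.1&5&0.109&8.66&1.69\\
1.5&0.3&4.303&206.8&1.71\\
1.5&1&0.707&5.21&1.82\\
1.5&2&0.250&3.19&1.92\\
1.5&5&0.063&3.00&1.51\\
1.9&1&0.911&6.02&1.79\\
1.9&2&0.244&2.86&1.93\\
1.9&5&0.043&2.33&1.41\\
\hline
\end{tabular}
\caption{Expected number of proposals per observation when $\sigma=1$. The values of $K_G$ are those reported in \cite{G26}, where $206.8$ is reduced to $40.67$ by summing two terms.}\label{tab: K}
\end{table}

\section{Refinements}\label{sec: ref}

\subsection{A Deterministic Bound on the Cost}

Algorithm \ref{alg: TS} can run for arbitrarily many iterations, and simply stopping it early would bias the output. To avoid this, we remove a rectangular block from under $p$, apply rejection sampling to what is left, and fall back on the block after $n$ failures. For $n=1$, this is the acceptance-complement idea of \cite{KP}, see also \cite{D26}. What we need is a block whose mass is bounded below over all parameters.

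Let $d=1/(2\kappa)$ if $\alpha\ge1$ and $d=1/(\alpha\kappa)$ if $\alpha<1$. Put $\lambda=\sqrt{d+d^2/4}$ and define the rectangle
$$
Q=I\times\left(0,\arctan\sqrt d\,\right),\qquad
I=\begin{cases}\left(1+d/2-\lambda,\ 1+d/2+\lambda\right)&\mbox{if }\alpha\ge1\\ \left(1,\ 1+\alpha\lambda\right)&\mbox{if }\alpha<1.\end{cases}
$$
We have $Q\subset\mathcal S$, and we denote its area by $|Q|$. Next, let
$$
(n,\rho)=\begin{cases}(4,\ 0.538)&\mbox{if }\alpha\ge1\\ (5,\ 0.609)&\mbox{if }\alpha<1,\end{cases}
\qquad K'=\sum_{i=0}^{n-1}\rho^i,\qquad r=\frac{\rho^n}{|Q|}1_Q.
$$

\begin{algorithm}[htbp]
\caption{Simulation from $\TS_-(\alpha,\ell,\sigma)$ in bounded time}\label{alg: bounded}
\begin{algorithmic}[1]
\For{$i=1,\dots,n$}
\State \textbf{simulate} $(Y,\Theta)\sim h$ and $U\sim U(0,1)$
\If{$UK'h(Y,\Theta)<p(Y,\Theta)-r(Y,\Theta)$}
\State \textbf{return} $\chi(Y,\Theta)$
\EndIf
\EndFor
\State \textbf{simulate} $(Y,\Theta)$ uniformly on $Q$ and \textbf{return} $\chi(Y,\Theta)$
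\end{algorithmic}
\end{algorithm}

\begin{thrm}\label{thrm: bounded}
For all $\alpha\in(0,2)$ and $\ell,\sigma>0$, the output of Algorithm \ref{alg: bounded} has exactly the $\TS_-(\alpha,\ell,\sigma)$ distribution. The number of elementary operations, including the set-up, is bounded by an absolute constant.\\
1. If $\alpha\ge1$, the algorithm makes at most four proposals from $h$, and fewer than $1.984$ on average. It needs at most $22$ uniform random variables.\\
2. If $\alpha<1$, it makes at most five proposals from $h$, and fewer than $2.344$ on average. It needs at most $27$ uniform random variables.
\end{thrm}

The next lemma shows that the block fits under $p$.

\begin{lemma}\label{lemma: block}
On $Q$ we have $p>0.084/|Q|$.
\end{lemma}

\begin{proof}
We first show that $\kappa\Phi\le1$ on $Q$. Note that $\theta<\pi/2$ and $\tan^2\theta\le d$ there.

For $\alpha>1$, we combine \eqref{eq: Phi}, the inequality $x-1\ge\log x$ at $x=y^\gamma B(\theta)$, and Part 3 of Lemma \ref{lemma: B} to get
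$$
\Phi(y,\theta)\le y-1-\log y-\alpha\log\cos\theta.
$$
By Part 4 of that lemma, this also holds for $\alpha=1$. Now $\log y\ge1-1/y$ and $-2\log\cos\theta=\log(1+\tan^2\theta)\le\tan^2\theta$. Since $I=\{y:(y-1)^2<dy\}$, we obtain
$$
\Phi(y,\theta)\le\frac{(y-1)^2}{y}+\tan^2\theta\le2d=\frac1\kappa.
$$

For $\alpha<1$ and $y\in I$, we have $y^\gamma\le1$, and Lemma \ref{lemma: J} gives $D(y)\le\alpha(\sqrt{1+\lambda^2}-1)=\alpha d/2$. By Part 3 of Lemma \ref{lemma: B} and Bernoulli's inequality,
$$
0\le\frac{A(\theta)}{\alpha}=\frac{B(\theta)-1}{1-\alpha}\le\frac{(1+\tan^2\theta)^{(1-\alpha)/2}-1}{1-\alpha}\le\frac d2.
$$
Hence $\Phi(y,\theta)\le\alpha d=1/\kappa$.

In both cases, it follows that on $Q$
$$
p\,|Q|\ge\frac{\kappa|Q|}{\pi e}=\frac1{2\pi e}\sqrt{1+\frac4d}\,\arctan\sqrt d.
$$
The classical inequality $x\ge3\sin x/(2+\cos x)$ holds for $x\ge0$, since the difference of the two sides vanishes at $0$ and has derivative $(1-\cos x)^2/(2+\cos x)^2$. At $x=\arctan\sqrt d$ it reads
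$$
\arctan\sqrt d\ge\frac{3\sqrt d}{1+2\sqrt{1+d}}.
$$
By the Cauchy-Schwarz inequality, $(1+2\sqrt{1+d})^2\le(\frac13+4)(3+(1+d))=\frac{13}{3}(d+4)$. Therefore
$$
p\,|Q|\ge\frac{3\sqrt{3/13}}{2\pi e}>0.084,
$$
as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm: bounded}]
Both $0.538^4$ and $0.609^5$ are less than $0.084$, so $r\le p$ by Lemma \ref{lemma: block}. We have $K'=1.9831\ldots$ if $\alpha\ge1$ and $K'=2.3433\ldots$ if $\alpha<1$, so $K'>K$ by Corollary \ref{cor: main}. Thus $0\le p-r\le K'h$.

Consequently, a single pass through the loop accepts a point of a Borel set $E$ with probability $(K')^{-1}\iint_E(p-r)$. Its total probability of acceptance is $(1-\rho^n)/K'=1-\rho$. Pass $i$ is therefore reached with probability $\rho^{i-1}$, and the last line with probability $\rho^n$. The expected number of proposals is $K'$, and the point to which $\chi$ is applied has density
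$$
\sum_{i=1}^n\rho^{i-1}\,\frac{p-r}{K'}+\rho^n\frac{1_Q}{|Q|}=(p-r)+r=p.
$$
Exactness now follows from Proposition \ref{prop: rep}.

Every quantity in the algorithm is given by a fixed elementary formula. If normal random variables are produced by the Box-Muller transform, each pass uses at most five uniforms: one to choose a mixture component, at most three to produce the point, and one for the test. The last line uses two more, for a total of at most $5n+2$.
\end{proof}

\subsection{Strong Tempering}

The constant in Theorem \ref{thrm: main} tends to $\pi/2$ as $\kappa\to\infty$. We can bring this limit down to $1$ by using that theorem only for the tails.

\begin{prop}\label{prop: strong}
Let $\alpha\in[1,2)$ and $\kappa>1$. Set $k=\alpha\kappa$ and $\delta=\sqrt{(\log\kappa)/\kappa}$. Let
$$
h_3(y,\theta)=\frac1\alpha\,\omega_k\!\left(\frac{y-1}{\alpha}\right)\varphi_{k(1-\delta)^2/2}(\theta),
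$$
and let $h_4$ be the density simulated by Algorithm \ref{alg: h} with $\kappa/2$ in place of $\kappa$. Then $p\le C_3h_3+C_4h_4$, where
$$
C_3=\frac{1+(2\pi k)^{-1/2}}{1-\delta},\qquad C_4=\frac4{\sqrt\kappa}.
$$
In particular, $C_3+C_4\to1$ as $\kappa\to\infty$, uniformly in $\alpha\in[1,2)$.
\end{prop}

\begin{proof}
Note that $\delta\le e^{-1/2}<4/5$. Suppose first that $\Phi(y,\theta)\le\delta^2$, and put $m=\min\{1,\sqrt y\}$. By \eqref{eq: lower}, $m\ge1-\delta$ and $m\theta^2\le\pi^2\delta^2/4\le3\delta^2$. The first bound in Lemma \ref{lemma: lower} then gives
$$
y^\gamma A(\theta)\ge\alpha m(1-\cos\theta)\ge\frac{\alpha\theta^2}{2}\left(m-\frac{m\theta^2}{12}\right)\ge\frac{\alpha\theta^2}{2}\left(1-\delta-\frac{\delta^2}{4}\right)\ge\frac{\alpha\theta^2}{2}(1-\delta)^2.
$$
With Lemma \ref{lemma: J}, this yields
$$
p(y,\theta)\le\frac\kappa\pi\exp\left\{-kJ_*\!\left(\frac{y-1}{\alpha}\right)-\frac{k(1-\delta)^2\theta^2}{2}\right\}=C_3h_3(y,\theta).
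$$
If instead $\Phi(y,\theta)>\delta^2$, then $e^{-\kappa\Phi/2}\le\kappa^{-1/2}$. Applying Theorem \ref{thrm: main} with $\kappa/2$ in place of $\kappa$ gives
$$
p(y,\theta)\le\frac2{\sqrt\kappa}\cdot\frac{\kappa}{2\pi}e^{-\kappa\Phi(y,\theta)/2}\le\frac4{\sqrt\kappa}\,h_4(y,\theta),
$$
which completes the proof.
\end{proof}

Using whichever envelope has the smaller mass, we get an acceptance probability that always exceeds $1/2$ and tends to $1$ both as $\ell\to0$ and as $\ell\to\infty$.

\section{Extensions and Conclusions}\label{sec: ext}

We have shown that fully left-skewed TS distributions can be simulated exactly at a cost that is bounded over all parameters, both on average and in the worst case. The bounds carry over to the models that are built from these laws.

A change of sign gives the fully right-skewed TS distributions. A classical tempered stable (CGMY) random variable is a shifted difference of two independent random variables of this kind. For $\alpha\in[1,2)$, it can therefore be simulated with fewer than four proposals on average and never more than eight. Likewise, the multivariate TS distributions of \cite{XG} whose spectral measure has $m$ atoms are linear combinations of $m$ independent terms. For $\alpha\in[1,2)$, they need fewer than $2m$ proposals on average and never more than $4m$.

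The uniformity in $\sigma$ matters for processes. If a L\'evy process has the $\TS_-(\alpha,\ell,\sigma)$ distribution at time $1$, then its increment over a time step $\Delta$ has the $\TS_-(\alpha,\ell,\sigma\Delta^{1/\alpha})$ distribution, so that $\kappa$ is replaced by $\kappa\Delta$. Short and long steps are thus the two extremes of tempering. By Theorem \ref{thrm: bounded}, the process can be simulated exactly at any $m$ time points with $O(m)$ operations, where the constant depends neither on the parameters nor on the spacing.

We do not claim that our constants are the smallest possible. It would be of interest to find an equally simple construction that needs only one acceptance-complement step.

\end{document}
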